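# On the Space Cost of Avoiding Atomic Instructions in Disjoint-Access Parallel Transactional Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A lock-based software transactional memory (STM) typically executes one atomic instruction for every object that a transaction writes. In principle none is needed: with a register for every pair of a process and an object, a transaction can commit using reads, writes and one fence. How much of this space is necessary?

We show that, when there are many objects, it is needed even to save a single instruction. Consider a serializable, disjoint-access parallel STM for $N$ processes in which operations are starvation-free and uncontended transactions commit. Suppose that each transactional object has $k<N$ base objects, accessed only by transactions on that object. The STM may also use $D$ auxiliary base objects and a global clock that can skip values. If there are at least $(2km)^{O(k)}(D+1)$ transactional objects, then some uncontended transaction that writes $m$ objects applies an atomic read-modify-write to the base objects of *each* of them. The threshold is exact: with unbounded base objects, $m$ such instructions suffice for $k=1$, and none is needed for $k=N$.

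Under strict disjoint-access parallelism we remove the assumption on the memory layout. Saving one instruction then requires $NM-O_{N,m}(\sqrt M)$ base objects for $M$ transactional objects. We also prove a linear synchronization bound for read-only transactions in opaque, disjoint-access parallel STMs with finite shared memory, single-object primitives and at least three processes.

## 1 Introduction

Software transactional memory (STM) lets processes group accesses to shared *t-objects* into transactions that appear atomic. An STM is built from *base objects*. Attiya et al. [2] singled out two expensive ways of accessing them. A *read-after-write* (RAW) requires a memory fence. An *atomic write-after-read* (AWAR) requires an atomic instruction such as compare-and-swap (CAS).

Kuznetsov and Ravi [11] asked how many of these patterns an STM must pay for running transactions concurrently. They proved a linear bound for *permissive* STMs, which abort only when correctness demands it. For *progressive* STMs, which may abort on any conflict, they gave an implementation with one fence and no AWAR per transaction. It is also *disjoint-access parallel* (DAP): unrelated transactions do not contend on base objects.

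This led them to regard the pattern count as too coarse for progressive STMs. They showed instead that, under strict DAP, a transaction must at some point *protect* its whole write set. That result does not say what it costs to protect an object.

Known designs pay in three different ways. A global lock gives up parallelism. A lock word per t-object, as in TL2 [6], costs one CAS per written object. The implementation of [11] keeps a flag for each of the $N$ processes at each t-object.

| Design | Base objects per t-object | AWARs for $m$ writes | DAP |
|---|---|---|---|
| One global lock | $O(1)$ | $1$ | no |
| A lock word per t-object | $O(1)$ | $m$ | yes |
| A flag per process and t-object | $N+1$ | $0$ | yes |

One might hope for a compromise between the last two rows, with a few flags per t-object and a few AWARs per transaction. We show that, in the worst case and with many t-objects, there is none.

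Our main result (Theorem 7) concerns serializable DAP STMs with starvation-free operations in which uncontended transactions commit. Each t-object has $k$ base objects of its own. There may also be $D$ auxiliary base objects, such as transaction descriptors, and a global clock that can skip values. If $k<N$ and the number $M$ of t-objects is at least $(2km)^{O(k)}(D+1)$, then some uncontended transaction with $m$ writes performs an AWAR on every t-object it writes. This transaction runs alone, although the execution before it may contain concurrent transactions. Base objects and local memories may be unbounded, and the primitives are arbitrary.

We match the bound by two variants of the algorithm of [11] (Theorem 9). Fix $N$ and $m$, let $M$ grow with $D=o(M)$, and let each primitive access one base object. The optimal worst-case number of AWARs in an uncontended transaction with $m$ writes is then

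$$
m\quad\text{if }1\le k<N,\qquad\qquad 0\quad\text{if }k\ge N .
$$

In particular, for STMs in this class with small metadata, one atomic instruction per written object is inherent. For strict DAP we obtain the same threshold for the average space per t-object, with no assumption on the layout (Theorem 8).

The case $m=1$ is essentially the theorem of Burns and Lynch [4] that a read-write lock needs $N$ registers. The general case does not follow by applying their argument to each t-object. An STM that may use $m-1$ AWARs can spend one on whichever t-object is under attack. We must therefore attack $m$ t-objects at once, although a single one may need all $N$ processes. Moreover, a transaction stalled on one t-object may already have locked the others. Our proof keeps the stalled transactions in alternative executions, so that the same processes serve many t-objects at once.

The implementation of [11] also stores unbounded transaction identifiers with the t-objects. We show that some unbounded state is necessary (Theorem 10). Take an opaque DAP STM with the same liveness and progress guarantees, finite shared memory, single-object primitives and at least three processes. Then some uncontended read-only transaction with $m$ reads performs $\lfloor m/2\rfloor$ RAWs or AWARs.

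Section 2 gives the model and Section 3 proves two basic lemmas. Section 4 treats updating transactions and Section 5 treats read-only ones. Section 6 discusses related work, and Section 7 lists open questions. The matching implementations appear in the Appendix.

## 2 Model

We follow [11], and add an optional global clock.

**Transactions.** There are $N\ge2$ processes $p_1,\dots,p_N$ and $M$ t-objects. Each t-object is initially $0$ and can hold at least the values $0$ and $1$. A transaction is a sequence of *tm-operations*: reads and writes of t-objects, followed by an attempt to commit. Any of them may abort the transaction. Its *data set* consists of the t-objects on which it invokes operations, and is not declared in advance.

A transaction is *live* if it has started and has neither committed nor aborted. An execution is *t-complete* if no transaction is live at its end. A transaction is *uncontended* if it overlaps no other transaction.

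**Correctness.** An STM is *serializable* if the committed transactions of every t-complete execution can be ordered so that each read returns the latest written value. *Opacity* [8] implies serializability. It also requires the order to respect real time and to explain the reads of live and aborted transactions, whose writes are disregarded.

**Implementations.** Processes are deterministic and asynchronous. They generate transaction identifiers locally and may keep any amount of local state between transactions. An *event* is an invocation or response of a tm-operation, or an atomic section on base objects. A plain read or write is a section with one access. A process is *poised* at the event it will perform next.

We take every section to perform its reads before its writes, as CAS, fetch-and-add and multi-word CAS do. Any section can be put in this form by buffering its writes.

**RAW/AWAR patterns.** An event that both reads and writes base objects is an *AWAR*. An event that writes without reading is *blind*. Thus every event that writes is either an AWAR or blind. The locations and values written by a blind event depend only on the state of its process.

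A process performs a *RAW* if it writes a base object $x$ and later reads a base object $y\ne x$, without writing $y$ in between.

**Liveness and progress.** All STMs in this paper are *starvation-free*: every tm-operation returns if all processes with pending tm-operations keep taking steps. An STM is *single-lock progressive* if no uncontended transaction is aborted by the STM. This is the weakest progress condition in [11], and both progressive and permissive STMs satisfy it.

**Clock.** An STM may use a *clock*, a shared counter that processes can read and atomically increment. At any time the environment may perform a *skip*, which sets the counter to a specified value no smaller than its current one. The STM must keep its guarantees in the presence of skips. The basic version clock of TL2 [6] is of this kind.

The clock is not counted as a base object. Its accesses are not counted as AWARs, and they are exempt from the restrictions of the next section.

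## 3 Preliminaries

**Disjoint-access parallelism.** Two events *contend* if they access a common base object and at least one of them writes it.

Consider transactions $T$ and $T'$ in an execution, and the shortest interval that contains both. Join two t-objects by an edge if both are in the data set of a transaction that overlaps this interval. Then $T$ and $T'$ are *disjoint-access* if no path, including a path of length zero, connects their data sets [3].

**Definition 1.** An STM is *DAP* if two disjoint-access transactions are never poised at contending events in the same configuration. It is *strict DAP* if any two transactions that perform contending events in an execution have intersecting data sets.

**Definition 2.** An STM has a *$(k,D)$-layout* if its base objects are partitioned into a set of at most $D$ *auxiliary* base objects and sets $\beta(X)$, one for each t-object $X$, such that:

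- $|\beta(X)|\le k$ for every $X$;
- a transaction accesses $\beta(X)$ only if $X$ is in its data set.

For $D=0$ this is the strict data partitioning used in [11]. The layout places no restriction on who accesses the auxiliary base objects.

**Runs.** A fragment $\rho$ *can follow* an execution $E$ if $E\cdot\rho$ is an execution. If $E$ is t-complete, we call such a fragment a *run from $E$*. The run is *closed* if $E\cdot\rho$ is t-complete. It is *$p$-free* if process $p$ takes no step in it.

The *solo run* of a transaction from a t-complete execution is the run in which one process executes it alone, with no skips. In a single-lock progressive STM, it is finite and ends in a commit.

The first lemma is a form of a standard observation of Attiya, Hillel and Milani [3].

**Lemma 3.** *In a DAP STM, let $\rho_1$ and $\rho_2$ be finite runs from $E$ that have no process and no t-object in common. If there is a clock, suppose that $\rho_2$ begins with a skip to the value that the clock has after $E\cdot\rho_1$. Then no event of $\rho_1$ contends with an event of $\rho_2$.*

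**Proof.** Otherwise, let $e_2$ be the first event of $\rho_2$ that contends with an event of $\rho_1$. Let $e_1$ be the first event of $\rho_1$ that contends with $e_2$. Let $\rho_i'$ be the part of $\rho_i$ before $e_i$.

No event of $\rho_2'$ contends with an event of $\rho_1$, and no event of $\rho_1'$ contends with $e_2$. Hence $E\cdot\rho_1'\cdot\rho_2'$ is an execution, and after it two transactions are poised at $e_1$ and $e_2$. Since $E$ is t-complete, every transaction that overlaps their joint interval belongs to $\rho_1'$ or $\rho_2'$. The two transactions are therefore disjoint-access, which contradicts DAP. ∎

**Flips.** A *flip of $W$*, where $W$ is a nonempty set of t-objects, is the following transaction. It reads each t-object in $W$, writes to each the complement of the bit it read, and tries to commit. We call $W$ the *set* of the flip, even if the flip stops or aborts early. By starvation-freedom, any finite execution of flips can be made t-complete by scheduling its live flips fairly.

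The second lemma says that a committed flip cannot go unnoticed.

**Lemma 4.** *In a serializable, single-lock progressive STM, let $E_1$ and $E_2$ be t-complete executions of flips. Suppose that $E_2$ consists of the transactions of $E_1$, with the same responses, and one more committed flip whose set contains $X$. Let $\psi$ be the solo run of a flip of $\{X\}$ from $E_1$. Then $\psi$ cannot follow $E_2$.*

**Proof.** For a t-complete execution $E$ of flips, let $d(E)$ be the number of committed flips that read $0$ from $X$, minus the number that read $1$. In a serialization these flips read $0,1,0,1,\dots$, so $d(E)\in\{0,1\}$.

Since $\psi$ commits, $\{d(E_1),d(E_1\cdot\psi)\}=\{0,1\}$. If $\psi$ could follow $E_2$, the extra flip would shift both values by the same amount, either $+1$ or $-1$. One of them would then leave $\{0,1\}$. ∎

## 4 AWAR cost of updating transactions

Fix $m\ge1$. In Sections 4.1 and 4.2, all transactions are flips of sets of size at most $m$. A run is *within* $U$ if the sets of all its flips are contained in $U$. It *avoids* $U$ if they are all disjoint from $U$.

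### 4.1 One AWAR per written t-object

Consider a serializable, single-lock progressive, DAP STM with a $(k,D)$-layout. Call it *$m$-frugal* if, in every solo run of a flip of an $m$-element set $W$, there is some $X\in W$ such that no AWAR writes to $\beta(X)$. The choice of $X$ may depend on the entire past.

We recall the argument of Burns and Lynch. Suppose that $j$ processes are poised to overwrite $j$ registers of a lock that appears to be free. Another process that takes the lock must write to a new register, since otherwise its traces could be erased. We stop it just before that write, and let the $j$ processes overwrite their registers and finish. The stopped process is now invisible, and it covers the new register.

This works only if the new write is blind. A frugal STM promises a blind write on just one of $m$ t-objects, so we need many covered t-objects at once. The following definition asks for a single t-complete execution in which each of them *might* be covered.

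**Definition 5.** Let $E$ be t-complete, and let $I\subseteq U$ be sets of t-objects. A *$j$-cover of $I$ from $(E,U)$* consists of a closed run $\alpha$ from $E$ and, for each $X\in I$, a run $\gamma_X$ from $E$ and a set $R_X\subseteq\beta(X)$ of size $j$. All these runs are within $U$ and involve only the processes $p_1,\dots,p_j$. For every $X\in I$ we require:

- **(C1)** Each flip that is live after $E\cdot\gamma_X$ is poised at a blind event, and its set meets $I$ only in $X$. Together, these events write every base object in $R_X$.
- **(C2)** Every run from $E\cdot\alpha$ that is within $I$ and involves none of $p_1,\dots,p_j$ can also follow $E\cdot\gamma_X$.

The runs $\gamma_X$ are alternatives to one another, which is why they can use the same processes. Put

$$
u(j,t)=j!\;m^{j}\,\bigl(t+j^2m+jD\bigr).
$$

Since $j^2+j+1\le (j+1)^2$, we have

$$
u(j+1,t)\;\ge\;(j+1)\,m\cdot u\bigl(j,\;t+(j+1)m\bigr)+Dm. \tag{1}
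$$

**Lemma 6.** *Suppose that the STM is $m$-frugal. Let $0\le j\le N$ and $t\ge1$, let $E$ be t-complete, and let $|U|\ge u(j,t)$. Then some set $I\subseteq U$ of size $t$ has a $j$-cover from $(E,U)$.*

**Proof.** We use induction on $j$. For $j=0$, take any $t$ elements of $U$ and let all runs be empty.

Assume the lemma for some $j<N$, and let $|U|\ge u(j+1,t)$. Put

$$
p=p_{j+1},\qquad t'=t+(j+1)m,\qquad q=u(j,t').
$$

We build, in rounds, a run in which $p$ takes no step. Along the way we record places where a stalled flip of $p$ could have been inserted without being noticed.

*Invariants.* Between rounds we maintain:

- a closed run $\sigma$ from $E$, within $U$, that involves only $p_1,\dots,p_j$;
- a working set $L\subseteq U$ of size $q$;
- a set $Z$ of auxiliary base objects, and a set $F\subseteq U$ with $|F|\le m|Z|$;
- for each $X\in L$, a set $\Gamma(X)\subseteq\beta(X)$ of size at most $j+1$;
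- for each $X\in L$ and $r\in\Gamma(X)$, a run $\sigma_{X,r}$ from $E$ and a set $P_{X,r}\subseteq U$ of size $m-1$.

We call $|\Gamma(X)|$ the *rank* of $X$. These data satisfy three invariants.

- **(I1)** $L$ is disjoint from $F$ and from every $P_{X,r}$.
- **(I2)** No $p$-free run from $E\cdot\sigma$ that avoids $F$ accesses a base object in $Z$.
- **(I3)** The run $\sigma_{X,r}$ is obtained from $\sigma$ by inserting a prefix of one flip of $\{X\}\cup P_{X,r}$ by $p$. This prefix leaves $p$ poised at a blind event that writes $r$. Every $p$-free run from $E\cdot\sigma$ that avoids $F\cup P_{X,r}$ can also follow $E\cdot\sigma_{X,r}$.

Initially $L$ is arbitrary, and $\sigma$, $Z$, $F$ and all sets $\Gamma(X)$ are empty.

Let $\rho$ be a closed run from $E\cdot\sigma$, within $L$, that involves only $p_1,\dots,p_j$. To *append* $\rho$ is to add it at the end of $\sigma$ and of every $\sigma_{X,r}$. This is possible by (I1) and (I3). It preserves (I2) and (I3), because any later run can be prefixed with $\rho$ and the old invariants applied to the result.

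*A round.* By the induction hypothesis, some $I\subseteq L$ of size $t'$ has a $j$-cover from $(E\cdot\sigma,L)$. Denote its components by $\alpha$, $\gamma_X$ and $R_X$. Call $X\in I$ *good* if $\Gamma(X)\not\subseteq R_X$.

Suppose first that there is a set $I'$ of $t$ good t-objects. For each $X\in I'$, choose $r\in\Gamma(X)\setminus R_X$, and put

$$
\alpha'=\sigma\cdot\alpha,\qquad \gamma'_X=\sigma_{X,r}\cdot\gamma_X,\qquad R'_X=R_X\cup\{r\}.
$$

We claim that this is a $(j+1)$-cover of $I'$ from $(E,U)$. By (I1) and (I3), $\gamma'_X$ is a run from $E$. Its live flips are those of $\gamma_X$ and the flip of $p$, whose set meets $L$ only in $X$. This gives (C1).

For (C2), let $\rho$ be a run from $E\cdot\alpha'$ that is within $I'$ and involves none of $p_1,\dots,p_{j+1}$. By (C2) for the $j$-cover, $\gamma_X\cdot\rho$ is a run from $E\cdot\sigma$. It is $p$-free and within $L$, so it can follow $E\cdot\sigma_{X,r}$. This proves the claim, and the construction stops.

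Suppose now that fewer than $t$ elements of $I$ are good. More than $(j+1)m$ elements are then not good, and their ranks lie in $\{0,\dots,j\}$. Choose a set $W$ of $m$ of them with the same rank. Let $\pi$ be the solo run of a flip of $W$ by $p$ from $E\cdot\sigma\cdot\alpha$. There are two cases.

**Case 1: $\pi$ writes an auxiliary base object $b\notin Z$.** Let $s$ be a skip to the value of the clock after $E\cdot\sigma\cdot\alpha\cdot\pi$. (Skips are omitted if there is no clock.) By Lemma 3, no $p$-free run from $E\cdot\sigma\cdot\alpha\cdot s$ that avoids $W$ accesses $b$.

Append $\alpha\cdot s$, add $b$ to $Z$, and move $W$ from $L$ to $F$. Invariants (I1)–(I3) are preserved.

**Case 2: every auxiliary base object written by $\pi$ is in $Z$.** By frugality, choose $X\in W$ such that no AWAR of $\pi$ writes to $\beta(X)$. Put $P=W\setminus\{X\}$ and $C=E\cdot\sigma\cdot\gamma_X$. By (C2), $\pi$ can follow $C$.

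Let $s$ be a skip to the value of the clock after $C\cdot\pi$. Let $\omega$ consist of the blind events at which the live flips of $C$ are poised, in any order. Let $\varphi$ complete these flips after $C\cdot s\cdot\omega$. Put $\eta=s\cdot\omega\cdot\varphi$.

*Claim.* Let $\tau$ be a prefix of $\pi$ that writes nothing in $\beta(X)\setminus R_X$. Let $\rho$ be a $p$-free run from $C\cdot\eta$ that avoids $F\cup P$. Then $C\cdot\tau\cdot\eta\cdot\rho$ is an execution.

To prove the claim, note that $\tau$ writes only to $R_X$, to $Z$, and to the sets $\beta(Y)$ with $Y\in P$. The events of $\omega$ are blind and overwrite $R_X$. Hence the configurations after $C\cdot s\cdot\omega$ and $C\cdot\tau\cdot s\cdot\omega$ can differ only in the state of $p$, in $Z$, and in these sets $\beta(Y)$. The fragment $\varphi\cdot\rho$ depends on none of them:

- It is $p$-free.
- It does not access $Z$. This follows from (I2), applied to the run $\gamma_X\cdot\eta\cdot\rho$ from $E\cdot\sigma$.
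- It does not access $\beta(Y)$ for $Y\in P$. Indeed, $P\subseteq I\setminus\{X\}$, the sets of the flips in $\varphi$ meet $I$ only in $X$, and $\rho$ avoids $P$.

So $\varphi\cdot\rho$ can follow both executions, and the claim holds.

Next, $\pi$ must write to $\beta(X)\setminus R_X$. Otherwise, apply the claim with $\tau=\pi$, taking for $\rho$ the solo run of a flip of $\{X\}$ by a process other than $p$. This contradicts Lemma 4 for $E_1=C\cdot\eta$ and $E_2=C\cdot\pi\cdot\eta$.

Let $e$ be the first event of $\pi$ that writes some $r\in\beta(X)\setminus R_X$, and let $\tau$ be the part of $\pi$ before $e$. By the choice of $X$, the event $e$ is blind. Since $X$ is not good, $r\notin\Gamma(X)$. Define

$$
\sigma_{X,r}=\sigma\cdot\gamma_X\cdot\tau\cdot\eta,\qquad P_{X,r}=P .
$$

Append $\gamma_X\cdot\eta$ to $\sigma$ and to all previously recorded runs. Add $r$ to $\Gamma(X)$, and remove $P$ from $L$. The claim gives (I3) for the new pair $(X,r)$, and the other invariants are preserved.

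*Refilling $L$.* In both cases, when a t-object $Y$ leaves $L$ we discard $\Gamma(Y)$ and all its records $\sigma_{Y,r}$ and $P_{Y,r}$. We then restore $|L|=q$ by adding t-objects, with rank $0$, from outside $F$ and outside all remaining sets $P_{X,r}$. This excludes at most $Dm+q(j+1)(m-1)$ t-objects. By (1), at least $q$ elements of $U$ are not excluded, so refilling is possible.

*Termination.* Case 1 occurs at most $D$ times. Let $n_i$ be the number of elements of $L$ of rank $i$. If the elements of $W$ have rank $i$ in Case 2, then $n_{i+1}$ grows and the counts for higher ranks do not change. So each occurrence of Case 2 increases the vector $(n_{j+1},\dots,n_1)$ lexicographically. This vector takes finitely many values. Hence some round finds $t$ good t-objects. ∎

**Theorem 7.** *Consider a serializable, single-lock progressive, DAP STM with a $(k,D)$-layout, possibly with a clock. Suppose that $k<N$ and*

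$$
M\;\ge\;(k+1)!\;m^{k+1}\bigl(1+(k+1)^2m+(k+1)D\bigr).
$$

*Then, in some execution, an uncontended transaction reads and writes a set $W$ of $m$ t-objects and, for every $X\in W$, performs an AWAR that writes to $\beta(X)$. In particular, if each AWAR writes at most $c$ base objects, this transaction performs at least $m/c$ AWARs.*

**Proof.** Otherwise the STM is $m$-frugal. Since $k+1\le N$ and $M\ge u(k+1,1)$, Lemma 6 gives a $(k+1)$-cover of some set $\{X\}$. Then $R_X$ is a subset of $\beta(X)$ of size $k+1$, which is impossible. ∎

Serializability enters only through Lemma 4. That lemma needs only that the committed flips on a t-object can be ordered so that each reads the value written by its predecessor. Thus the theorem also holds for weaker conditions that exclude lost updates in this sense, such as snapshot isolation.

### 4.2 Arbitrary layouts under strict DAP

A strict DAP STM need not have a layout in the sense of Definition 2. For example, it could keep a lock for a pair of t-objects and protect both with one AWAR. We show that such arrangements do not change the threshold.

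**Theorem 8.** *Consider a serializable, single-lock progressive, strict DAP STM with $S$ base objects, possibly with a clock. Suppose that, in every uncontended transaction that writes $m$ t-objects, the AWARs write fewer than $m$ base objects in total. Then*

$$
S\;\ge\;NM-c_{N,m}\sqrt M,
$$

*where $c_{N,m}$ depends only on $N$ and $m$.*

**Proof.** We may assume that $S\le NM$. For an execution $E$, let $\mathrm{Wr}(E)$ be the set of pairs $(b,W)$ such that a flip of $W$ writes the base object $b$ in $E$. There are finitely many such pairs. Choose a t-complete $E_0$ for which $\mathrm{Wr}(E_0)$ is maximal. Every finite extension of $E_0$ can be made t-complete, so no extension adds a pair.

For each base object $b$ written in $E_0$, fix a set $W_b$ with $(b,W_b)\in\mathrm{Wr}(E_0)$.

- If some $(b,W'_b)\in\mathrm{Wr}(E_0)$ has $|W_b\cap W'_b|=1$, fix one such $W'_b$. Assign $b$ to the t-object in this intersection, and put $K_b=W_b\cup W'_b$.
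- Otherwise leave $b$ unassigned, and put $K_b=W_b$.

Let $\beta(X)$ be the set of base objects assigned to $X$. These sets are pairwise disjoint.

Let $U$ be a set of t-objects that meets every $K_b$ in at most one element. Consider a flip of $W\subseteq U$ in a run from $E_0$. It has two properties.

1. *If it accesses $b\in\beta(X)$, then $X\in W$.* By strict DAP, $W$ meets both $W_b$ and $W'_b$. It contains at most one element of their union, so that element is $X$.
2. *If it writes $b$, then $b\in\beta(X)$ for some $X\in W$.* By maximality, $(b,W)\in\mathrm{Wr}(E_0)$. By strict DAP and the choice of $U$, we have $|W\cap W_b|=1$. So $b$ is assigned, and property 1 applies.

These are the only properties of the layout used in Lemma 6. With $D=0$, Case 1 of that proof never arises. Our hypothesis and the disjointness of the sets $\beta(X)$ give frugality. So Lemma 6 applies to $(E_0,U)$ with $D=0$. Consequently, if $|U|\ge u_0:=N!\,m^N(1+N^2m)$, then some $X\in U$ has $|\beta(X)|\ge N$.

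Let $M'$ be the number of t-objects with $|\beta(X)|<N$. Form a graph on them by joining two whenever they lie in a common $K_b$. It has at most $2m^2S$ edges. By Turán's theorem, a graph with $n\ge1$ vertices and $e$ edges has an independent set of size at least $n^2/(n+2e)$. Our graph therefore has one of size at least $M'^2/(5m^2NM)$.

By the previous step, this size is less than $u_0$. Hence $M'<m\sqrt{5Nu_0M}$, and the theorem follows from $S\ge N(M-M')$. ∎

### 4.3 Matching implementations

Both the number of AWARs and the space threshold in Theorem 7 are exact.

**Theorem 9.** *With unbounded base objects and no clock, there are opaque, progressive, strict DAP STMs with wait-free tm-operations and the following costs:*

1. *an $(N,0)$-layout of read-write registers, with no AWAR and at most one multi-RAW per transaction;*
2. *a $(1,0)$-layout, with at most $m$ AWARs, each a single-object CAS, in a transaction that writes $m$ t-objects.*

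A *multi-RAW* is a series of writes followed by a series of reads, and needs one fence. Both STMs are small modifications of the algorithm of [11], and are described in the Appendix. The first also shows that the leading term of Theorem 8 is optimal.

DAP cannot be dropped from Theorem 7. An STM that runs every transaction under one ticket lock has a $(1,2)$-layout and performs one AWAR per transaction. To keep its tm-operations starvation-free in our sense, one can instead use a single test-and-set bit and abort a transaction that finds it set.

## 5 RAW/AWAR cost of read-only transactions in finite memory

In the STMs of Theorem 9, read-only transactions perform no RAW or AWAR. They detect changes by means of unbounded identifiers. With finite memory, a writer can return the memory to an earlier state. Two writers can take turns doing so, and show a reader two values that never held together during its transaction. The following bound needs no assumption on the layout.

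**Theorem 10.** *Consider an opaque, single-lock progressive, DAP STM with $N\ge3$ and no clock. Suppose that its shared memory has finitely many states and that each event accesses at most one base object. Then, for every $m\le M$, some uncontended read-only transaction with $m$ reads performs at least $\lfloor m/2\rfloor$ non-overlapping RAWs or AWARs.*

**Proof.** Fix t-objects $X_1,\dots,X_m$. We define t-complete executions $E_0,\dots,E_m$, starting with the empty execution $E_0$.

Let $\lambda_i$ be the infinite sequence of solo flips of $\{X_i\}$ from $E_{i-1}$, performed by $p_1$ if $i$ is odd and by $p_2$ if $i$ is even. Some state of the shared memory occurs infinitely often after an even number of these flips. Call these occurrences the *returns* of $\lambda_i$. Let $E_i$ extend $E_{i-1}$ up to the first return, and let $\mu_i$ be the rest of $\lambda_i$.

After $E_m$, let $p_3$ run alone a transaction $T$ that reads $X_1,\dots,X_m$. Let $\pi_i$ be its $i$-th tm-read. All these reads return $0$. It suffices to show that $\pi_i\cdot\pi_{i+1}$ contains a RAW or an AWAR for every $i<m$.

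Fix $i$. We apply Lemma 3 three times, using finite prefixes where a run is infinite.

- The first $i+1$ reads of $T$, run alone from $E_{i+1}$, do not contend with the part of $E_m$ after $E_{i+1}$. They can therefore follow $E_m$. By determinism they equal $\pi_1\cdots\pi_{i+1}$, which is thus a run from $E_{i+1}$.
- The runs $\mu_i$ and $\lambda_{i+1}$ from $E_i$ do not contend. So $\mu_i$ and $\mu_{i+1}$ can both follow $E_{i+1}$, and they do not contend with each other.
- Neither of them contends with $\pi_1\cdots\pi_{i-1}$.

For $h\in\{i,i+1\}$, let $B_h$ be the set of base objects written by $\mu_h$. The two sets are disjoint. Whenever $\mu_h$ is at a return, $B_h$ has the same contents as after $E_{i+1}$.

Suppose that $\pi_i\cdot\pi_{i+1}$ contains no RAW and no AWAR. Split it as $\rho\cdot\rho'$ just before its first write, with $\rho'$ empty if there is no write. Then $\rho$ writes nothing, and every read in $\rho'$ is of a base object written earlier in $\rho'$.

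We build another extension of $E_{i+1}$. First run one flip of $\mu_{i+1}$. Then start $T$ and run $\pi_1\cdots\pi_{i-1}$. Now run $\rho$ event by event, keeping one writer at a return and the other one flip past a return. When $T$ is about to read from $B_h$ and $\mu_h$ is not at a return, let the other writer perform one flip, and then advance $\mu_h$ to its next return.

Every read of $\rho$ obtains its original value. The writers are unaffected, since $\rho$ writes nothing. Finally, run $\rho'$ without interruption.

In this execution $T$ reads $0$ from both $X_i$ and $X_{i+1}$. The flips do not overlap, so opacity orders them as they were executed, and it places $T$ after the first flip of $\mu_{i+1}$. From that flip on, at least one of the two t-objects is always $1$. No position in the order explains both reads of $T$, a contradiction. ∎

## 6 Related work

Attiya et al. [2] introduced RAW/AWAR complexity, and Kuznetsov and Ravi [11] applied it to STMs. Linear bounds have been published for permissive STMs [11], for DAP STMs with wait-free read-only transactions [12], and for a class of DAP obstruction-free STMs [14]. These progress guarantees exclude the usual lock-based designs, for which [11, 14] give constant upper bounds. Our results identify the space that such upper bounds require. Lower bounds on validation steps and remote memory references for progressive STMs appear in [8, 13].

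The closest technical precedent is the covering argument of Burns and Lynch [4]. The step in Lemma 6 that hides a process behind a block of writes is theirs. Attiya, Guerraoui, Hendler and Kuznetsov [1] proved linear space bounds for obstruction-free objects that avoid strong primitives when they run alone. Both results concern one object and forbid strong primitives in the relevant executions. In our setting the implementation may use them on any $m-1$ of the $m$ objects. The simultaneous covers and the treatment of auxiliary memory are what we add.

Guerraoui, Kogan, Marathe and Zablotchi [9] showed that a lock-free DAP implementation of $m$-word CAS must, in some execution, apply CAS to $m$ locations. Their bound needs no restriction on space, but it relies on lock-freedom. Ours applies to lock-based implementations, where Theorem 9 shows that a restriction on space is necessary.

Among practical designs, NOrec [5] avoids per-object atomic instructions by committing under a global lock. The byte-locks of TLRW [7] avoid them for readers by giving threads their own slots in each lock. DAP originates with Israeli and Rappoport [10], and we use the formulation of [3].

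Theorem 10 relies on the classical idea that finite memory can repeat itself unnoticed by a reader that does not write. Lamport [15] used this idea for register constructions. Wei and Yavari [16] recently studied the space needed by multi-word registers with invisible readers.

## 7 Concluding remarks

For the STMs of Theorem 7, the price of protecting a write set is now known exactly when t-objects are plentiful. It is one AWAR per written t-object in the worst case, unless each t-object may have a base object per process. Several questions remain.

The number of t-objects that we need is polynomial in $m$ for constant $k$, but grows as $(2km)^{O(k)}$. Does the threshold remain linear in $N$ when $M$ is polynomial in $N$ and $m$?

Our bounds are for the worst case, and the expensive transaction comes after a long execution. We do not know the amortized number of AWARs, or the expected number for a randomized STM against a weak adversary.

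Finally, Theorem 7 needs the auxiliary memory to be small compared with $M$. It also excludes helping schemes in which a transaction accesses $\beta(X)$ for some $X$ outside its data set. Theorem 8 allows any layout but assumes strict DAP. Whether its conclusion holds for all DAP STMs, which may move base objects from one t-object to another, is open.

## Appendix: Proof of Theorem 9

We use the algorithm of [11, Appendices A.1 and A.2]. For each t-object $X$ it keeps an atomic register $v_X$, which holds a value and the identifier of its writer. It also uses a wait-free *multi-trylock* with the following properties. A process *contends for* $X$ from the start of an acquisition that includes $X$ until that acquisition fails or its release returns.

- At most one process holds the lock on a t-object.
- An acquisition of a set succeeds if no other process contends for an element of the set during it.
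- A test of $X$ returns true if another process holds $X$ throughout the test, and false if no other process contends for $X$ during the test.

To *validate*, a transaction tests the locks of its read set and then checks that the corresponding registers $v_X$ are unchanged. A tm-read reads $v_X$ and validates, and a tm-write is buffered. To commit, an updating transaction acquires its write set, validates, writes the registers $v_X$, and releases the locks. A failed acquisition or validation aborts the transaction and releases any locks it holds.

It is proved in [11], from these lock properties, that the algorithm is opaque and progressive, with wait-free tm-operations. The lock given there has a single-writer flag $r_{i,X}$ for each $p_i$ and $X$. A process raises its own flags and then reads those of the others, which gives one multi-RAW per transaction.

**An $(N,0)$-layout.** We remove $v_X$. Each $r_{i,X}$ now also stores the last content that $p_i$ wrote to $v_X$, with a sequence number. Initially it stores the initial content of $v_X$ with number $0$.

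To read $v_X$, a process reads all $N$ registers and takes the content with the largest number. To write $v_X$, the lock holder stores the new content in its own register with the next number. It learns the current numbers for its whole write set just after acquiring the locks, before any further write. A process remembers the contents of its own registers, so it changes a flag with a plain write. There is still only one multi-RAW.

Only the lock holder writes $v_X$, so successive writes carry consecutive numbers. The number in each register never decreases. Hence the number found by a read is at least the one current when the read began, and at most the one current when it ended. It was therefore current at some moment during the read. The simulated register is atomic, and the guarantees of [11] carry over.

**A $(1,0)$-layout.** We use the usual versioned lock, stored as an owner field of $v_X$. To acquire a set, a process reads each word and, if the word has no owner, applies a CAS to make itself the owner. If it finds an owner or a CAS fails, it releases the words it has taken and reports failure. The owner updates and releases a word by plain writes. A test reads the owner field, and the other reads of $v_X$ ignore that field.

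Mutual exclusion and the test property are immediate. A word changes only through a process that contends for it, so an acquisition fails only if another process contends. The lock is wait-free and uses at most one CAS per written t-object.

In both implementations, a transaction accesses only the base objects of its own data set. Both are therefore strict DAP. ∎
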